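# Optimal Estimation of the Best Mean with Any Number of Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to estimate the largest of $K$ means to within $\varepsilon$ with probability $1-\delta$. Write $L=\log(1/\delta)$. Osogami, Honda and Komiyama showed that the answer is $(2R^2f(\boldsymbol\mu)+o(1))L$ when $\delta\to0$ and the instance is fixed. We determine the answer uniformly over the number of arms and the instance. It is $\Phi=2R^2(f(\boldsymbol\mu)L+h(\boldsymbol\mu))$, where $h$ is an explicit entropy-like function of the gaps. One algorithm, which needs no bound on the means, uses at most $(1+C\sqrt{\log L/L})\Phi+CK$ samples in expectation on every sub-Gaussian instance, with $C$ an absolute constant. On every Gaussian instance with randomly labelled arms, every algorithm needs $(1-C\sqrt{\log L/L})\Phi$ samples, and also a constant fraction of $\Phi+K$. The relative remainder in the upper bound has the optimal order.

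## 1 Introduction

A system that must work in many scenarios is often judged by its expected loss in the worst of them. Measuring this loss is a bandit problem: each scenario is an arm, and the task is to estimate the largest mean. Typically there are many scenarios and the confidence level is moderate.

Osogami, Honda and Komiyama [7] solved this problem in the opposite regime. Their algorithm EllipsoidEst satisfies $\mathbb E[\tau]/\log(1/\delta)\to2R^2f(\boldsymbol\mu)$ on each fixed instance, and this limit is optimal for Gaussian rewards. Their finite-sample bound assumes $K\le\log(1/\delta)$, and their algorithm needs a bound on the means. They leave the case of large $K$ as future work.

We remove both restrictions and keep the sharp constant. To do so the formula has to change, because learning the scale of each arm's gap has a cost $2R^2h(\boldsymbol\mu)$ that the limit $\delta\to0$ hides. We prove three results.

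- A lower bound with the sharp constant on both terms holds on every instance (Theorem 1).
- A single algorithm, DescentEst, matches it up to $O(K)$ pulls and a relative error that depends only on $\delta$ (Theorem 8). For every $\delta\le1/4$, it is optimal on every Gaussian instance up to an absolute constant.
- The order of the relative error cannot be improved, even by an algorithm designed for the instance (Theorem 2).

## 2 Related work

The worst-case complexity of best-mean estimation is $\Theta(K\varepsilon^{-2}\log(1/\delta))$ [8]. The closest work is [7]. From it we take the program (P1), the binning of the output in the lower bound, and the plan of equalizing upper confidence bounds while giving extra pulls to one arm. Poiani, Bernasconi and Celli [9] extend asymptotic optimality to general problems with infinitely many answers, again with the instance fixed.

The term $h$ is a rank-based analogue of the gap entropy that Chen and Li [3] and Chen, Li and Qiao [4] studied for best-arm identification. Aronow, Kallus and Lopatto [2] and Yao, Zhao and Zhou [11] recently showed that gap entropy determines the complexity of that problem up to constant factors. We use the idea of disjoint sample-count windows from [2, 4, 11]. The arguments in [2, 11] change two arms and pay for both, which loses a constant factor. We avoid the loss by altering only the early rewards of the best arms, in the spirit of the simulator of Simchowitz, Jamieson and Recht [10].

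Our algorithm also has known ingredients. Kaufmann, Koolen and Garivier [6] use the facts that one side of a test for an extreme mean needs no union bound, and that the other side can pool evidence over subsets of arms. Mixture tests tuned to a known gap profile appear in [2], whereas ours learn the profile. We also use the Gaussian mixture martingale of [1], median elimination [5], and interleaved runs as in [3].

## 3 Settings

Arm $i\in[K]$ gives i.i.d. rewards with mean $\mu_i\in\mathbb R$ and $\mathbb E e^{\lambda(X-\mu_i)}\le e^{\lambda^2R^2/2}$ for all $\lambda$, where $R$ is known. The arms are independent. An algorithm is *$\delta$-correct* if, on every instance, it stops after an almost surely finite number $\tau$ of pulls, and its output $\hat\mu$ is within $\varepsilon$ of $\mu^\star=\max_i\mu_i$ with probability at least $1-\delta$. We assume $\delta\le1/4$.

For the analysis, number the arms so that $\mu_1\ge\dots\ge\mu_K$. Let $\Delta_i=\mu^\star-\mu_i$ and
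$$g_i=\Delta_i+2\varepsilon,\qquad w_i=g_i^{-2},\qquad H=\sum_iw_i,\qquad \ell_i=\log\frac H{i\,w_i}\ge0,\qquad h(\boldsymbol\mu)=\sum_iw_i\ell_i .$$
As in [7], let $f(\boldsymbol\mu)$ be the value of
$$\text{(P1)}\qquad\min_{\mathbf r\ge0,\ U\in(\mu^\star,\mu^\star+2\varepsilon)}\sum_ir_i\quad\text{s.t.}\quad r_i(U-\mu_i)^2\ge1\ \ \forall i,\qquad\sum_ir_i(\mu_i-U+2\varepsilon)_+^2\ge1 .$$
Finally, put
$$L=\log\frac1\delta,\qquad\rho=\sqrt{\frac{\log L}L},\qquad\Phi=2R^2\big(f(\boldsymbol\mu)L+h(\boldsymbol\mu)\big).$$
The letters $c,C$ denote positive absolute constants that may change from line to line.

## 4 Sample Complexity Lower Bound

Let $\overline{\mathbb E}_{\boldsymbol\mu}[\tau]$ be the expected number of pulls, averaged over all $K!$ labellings of the instance. This is the usual instance-wise benchmark [2, 4]. It allows an algorithm to be designed for the multiset of means. Here $\delta$-correctness is required only on Gaussian instances with variance $R^2$.

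**Theorem 1.** *For every Gaussian instance and every $\delta$-correct algorithm,*
$$\overline{\mathbb E}_{\boldsymbol\mu}[\tau]\ge\max\{(1-C\rho)\,\Phi,\ c\,(\Phi+K)\}.$$

The proof is in Appendix A.1, and the idea is as follows. Suppose an algorithm often abandons a poor arm $i$ within $2tw_i$ pulls. Then it also abandons roughly a fraction $e^{-t}$ of the best arms after a similar number of pulls. Arms at different scales produce disjoint fractions, and correctness limits their total to $O(\delta)$. So only about $\delta e^t$ scales can be handled this quickly. Integrating over $t$ gives $h$.

Some instances cost more than $\Phi$.

**Theorem 2.** *For every $c_0<\sqrt2$ there is $\delta_0>0$ with the following property. If $\delta\le\delta_0$, $K\ge L^2$ and $\varepsilon\le R$, then there is a Gaussian instance with $K\le C\Phi/L$ on which every $\delta$-correct algorithm satisfies $\overline{\mathbb E}_{\boldsymbol\mu}[\tau]\ge(1+c_0\rho)\Phi$.*

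In this instance one arm lies slightly above the rest, and finding it costs more than it saves.

We also need some properties of $f$ and $h$, proved in Appendix A.2. Define
$$A(U)=\sum_i\frac1{(U-\mu_i)^2},\qquad B(U)=\frac1{(\mu^\star-U+2\varepsilon)^2}\Big(1-\sum_i\frac{(\mu_i-U+2\varepsilon)_+^2}{(U-\mu_i)^2}\Big)_+ .$$
Part (i) below is essentially in [7, Lemma 2].

**Lemma 3.**

(i) *$f$ is the minimum of $A+B$ on $(\mu^\star,\mu^\star+2\varepsilon)$, and every minimizer is at least $\mu^\star+\varepsilon$. Also $H\le f\le4H$.*

(ii) *If the weights $w_i$, $i\in S$, differ by a factor of at most $q$, then $\sum_{i\in S:\ell_i\ge x}w_i\le qHe^{-x}$ and $\sum_{i\in S}w_i\ell_i\le qH$.*

(iii) *$h\le K/(2\varepsilon^2)$ and $h\le H\log\sum_{i\le K}1/i$. The second bound is an equality when $w_i\propto1/i$.*

## 5 Descent-based Estimation Algorithm

By rescaling, we take $R=1$ in the algorithm and in all proofs. DescentEst interleaves independent *runs*. A run has an integer parameter $L\ge L_0$ and requires $\varepsilon^2\le L/L_0$, where $L_0$ is a large absolute constant. In statements about one run, $\rho$ and $\Phi$ are computed from this parameter.

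A run lowers an upper confidence bound $U$ on $\mu^\star$ through the *levels*, which are the integer multiples of $\varepsilon/L$. It makes *descent pulls* and *extra pulls*. We regard the two kinds as reading independent reward sequences.

**The upper confidence bound.** Let $N_i$ and $S_i$ be the number and the sum of the descent rewards of arm $i$. The arms are put in a uniformly random order $\prec$. A dummy arm $0$ with $N_0=4/\varepsilon^2$ precedes them all. Define
$$M_i(u)=\int_0^\infty\exp\Big(\frac{N_iu-S_i}{\sqrt v}-\frac{N_i}{2v}\Big)\pi_i(v)\,dv,\qquad\pi_i(v)=\frac{|\{k\prec i:N_k\ge v\}|}{\sum_{k\prec i}N_k}.$$
The variable $v$ is a guess of $(u-\mu_i)^{-2}$. The probability density $\pi_i$ favors the scales at which the earlier arms were expensive. As a function of $u$, $M_i(u)$ increases from $0$ to $\infty$.

**The stopping condition.** Let $\nu=\lceil\varepsilon^{-2}\rceil$. An arm *enters* just before its $(\nu+1)$-th descent pull. For an entered arm, let $k_i$ be its position in the order of entry. Let $n_i$ and $y_i$ be the number and the mean of its rewards, of either kind, since entry. Put
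$$\tilde n_i=\frac{n_i^2}{n_i+\nu}\ge n_i-\nu,\qquad b_i=\log\Big(1+\frac{n_i}\nu\Big)+4\log k_i,\qquad\underline\mu_i=y_i-\sqrt{\frac{b_i+4\log L}{\tilde n_i}}.$$
The stopping condition is
$$\sum_{i\text{ entered}}\big(\tilde n_i(y_i-U+2\varepsilon)_+^2-b_i\big)_+\ge2L.\tag{1}$$
An arm pays its penalty $b_i$ only if it contributes evidence, so the threshold does not grow with $K$.

**Algorithm 1 (one run).** Make one descent pull of each arm. Let $U$ be the lowest level at which $M_i(U)\ge e^L$ for all $i$. Then repeat Steps 1–3.

1. *Sweep.* Let $u=U-\varepsilon/L$. For each arm $i$ in the order $\prec$, make descent pulls of $i$ while $M_i(u)<e^L$. Then set $U=u$.
2. *Boost.* This step is executed only the first time that $\max_i\underline\mu_i\ge U-3\varepsilon$ after a sweep. Let $\underline A,\underline B$ be the functions $A,B$ for the vector $\underline{\boldsymbol\mu}$ of entered arms, and let $\hat U$ minimize $\underline A+\underline B$. Give $\min\{\lceil2L\underline B(\hat U)\rceil,\nu L^2\}$ extra pulls to $\hat\imath=\arg\max_i\underline\mu_i$.
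3. *Test.* If (1) holds, output $U-\varepsilon$.

*Audits.* Let $m_0=\lceil L/(8\varepsilon^2)\rceil>\nu$, and let $z_i$ be the mean of the first $m_0$ descent rewards of arm $i$. A sweep is interrupted whenever the total number $t$ of descent pulls reaches some $t_j=\lceil\nu L^4(1+L^{-1/2})^j\rceil$, $j\ge0$, provided some arm has $N_i\ge m_0$. The run then does the following, using extra pulls.

- Among the arms with $N_i\ge m_0$, shortlist the $\lceil t/(\nu L^3)\rceil$ with the largest $z_i$, or all of them if there are fewer.
- Apply median elimination (Lemma 11) to the shortlist, with accuracy $\varepsilon/\sqrt L$ and failure probability $L^{-2}$.
- Pull the winner $\lceil t/L\rceil$ times. If (1) holds, output $U-\varepsilon$.

**DescentEst.** Let $L_*=\max\{L_0,\lceil\log(8/\delta)\rceil\}$ and $q=\lceil\sqrt{L_*}\rceil$. Replace $\varepsilon$ by $\min\{\varepsilon,\sqrt{L_*/L_0}\}$. Run $j=0,1,\dots$ has parameter $L_*+j$. In rounds $1,2,\dots$, run $j$ makes one pull whenever $q^j$ divides the round number. The first output of any run is returned.

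To analyze a run, disable its tests and let $N_i(u)$ be the descent count with which arm $i$ passes level $u$. Levels above the initial one are passed with $N_i=1$, so the descent can be viewed as starting at $+\infty$. Each arm looks only at its predecessors. Hence $N_i(u)$ can be computed from the order and the descent rewards of $i$ and its predecessors. We take this as its definition, with $N_i(u)=\infty$ if one of these arms is stuck at a level $\ge u$.

Let $\mathcal G_i$ be the $\sigma$-field generated by the order and the descent rewards of the predecessors of $i$. The next two lemmas are proved in Appendix A.3.

**Lemma 4.** *Fix a level $u$ and an arm $i$, and let $d=u-\mu_i$.*

(i) *If $d\le0$, then $\Pr(N_i(u)<\infty\mid\mathcal G_i)\le e^{-L}$.*

(ii) *If $d>0$ and $0<x<L$, then $\Pr\big(N_i(u)\le2(\sqrt L-\sqrt x)^2/d^2\mid\mathcal G_i\big)\le2e^{-x}$.*

**Lemma 5.** *For $x>0$, with probability at least $1-4e^{-x}$, at all times*
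$$\sum_{i\text{ entered}}\big(\tilde n_i(y_i-\mu_i)^2-b_i\big)_+<2x.$$

**Theorem 6 (Correctness).** *DescentEst returns a value with $|\hat\mu-\mu^\star|>\varepsilon$ with probability at most $\delta$.*

*Proof.* A run errs only if $U<\mu^\star$ or $U-2\varepsilon>\mu^\star$. In the first case arm 1 has passed the highest level not exceeding $\mu^\star$. By Lemma 4(i), this has probability at most $e^{-L}$. In the second case $(y_i-U+2\varepsilon)_+\le|y_i-\mu_i|$ for every entered arm, so (1) violates the inequality of Lemma 5 with $x=L$. The total error probability is at most $\sum_j5e^{-L_*-j}\le\delta$. ∎

## 6 Sample complexity analysis

**Lemma 7.** *For one run there is an event $\mathcal A$ of probability at least $1-1/L$ such that $\mathbb E[\tau\mathbf 1_{\mathcal A}]\le(1+C\rho)\Phi+CK$.*

The interleaving turns this into a bound in expectation, which is our main result.

**Theorem 8.** *For all $K$, $\varepsilon>0$ and $\delta\le1/4$, DescentEst is $\delta$-correct. On every $R$-sub-Gaussian instance,*
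$$\mathbb E[\tau]\le\left(1+C\sqrt{\frac{\log\log(1/\delta)}{\log(1/\delta)}}\right)2R^2\Big(f(\boldsymbol\mu)\log\frac1\delta+h(\boldsymbol\mu)\Big)+CK.$$

Both statements are proved in Appendix A.4. We first show that reaching level $u$ costs about $2LA(u)+2h$. If $\Phi+K\le\nu L^5$, few arms matter and all of them are estimated accurately, so the boost realizes a nearly optimal solution of (P1). Otherwise a single nearly best arm can supply all the evidence in (1) at negligible cost, and an audit finds such an arm.

## 7 Discussion

Under the assumption $|\mu_i|\le S$ of [7], we have $K\le2(S+\varepsilon)^2\Phi/(R^2L)$. For bounded $(S+\varepsilon)/R$, Theorems 1 and 8 therefore show that DescentEst is within a factor $1+O(\rho)$ of the instance-wise optimum, uniformly in $K$ and $\boldsymbol\mu$. By Theorem 2, $\rho$ cannot be replaced by $o(\rho)$ in Theorem 8.

Lemma 3 shows when the formula of [7] remains accurate. We always have $h/f\le\log(1+\log K)$, while $h/f\ge\frac14\log\log K$ for $\Delta_i=2\varepsilon(\sqrt i-1)$. So $\Phi\sim2R^2fL$ uniformly over $K$-armed instances exactly when $\log\log K=o(\log(1/\delta))$.

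## 8 Conclusion

The sample complexity of best-mean estimation is governed by $2R^2(f\log(1/\delta)+h)$ for any number of arms. Our absolute constants are large, and we have not studied running time or empirical performance. The best coefficient of $\rho$ in Theorem 8 is at least $\sqrt2$, and its exact value remains open.

## A Proofs and technical lemmas

### A.1 Analysis of the lower bound

Let the algorithm begin by relabelling the arms uniformly at random. This preserves correctness and turns $\overline{\mathbb E}[\tau]$ into $\mathbb E[\tau]$, which we may assume finite. Each arm has a reward sequence drawn in advance. In this subsection $P$ is the law under $\boldsymbol\mu$, $N_i$ counts all pulls of arm $i$, and $G=\{\tau<\infty,\ \hat\mu\le\mu^\star+\varepsilon\}$. Thus $P(G)\ge1-\delta$.

**Lemma 9.** *Let all rewards be independent unit-variance Gaussians under both $P'$ and $Q$, with the two means of each reward of arm $i$ differing by $d_i$. Let $E$ be an event with $P'(E)>0$, decided at a stopping time that is finite on $E$. With counts taken at that time,*
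$$\sqrt{\log\frac1{Q(E)}}\le\sqrt{\frac12\sum_id_i^2\,\mathbb E_{P'}[N_i\mid E]}+\sqrt{\log\frac1{P'(E)}}.$$

*Proof.* The log-likelihood ratio of $P'$ to $Q$ is $V/2+W$, where $V=\sum_id_i^2N_i$ and $\mathbb E_{P'}[e^{\lambda W-\lambda^2V/2}\mathbf 1_E]\le1$ for every $\lambda$. Let $a=\log(1/P'(E))$ and $v=\mathbb E_{P'}[V\mid E]$, which we may assume finite. Jensen's inequality gives $\lambda\mathbb E_{P'}[W\mid E]-\lambda^2v/2\le a$ for all $\lambda$, so $\mathbb E_{P'}[W\mid E]\le\sqrt{2av}$. By Jensen's inequality again,
$$Q(E)=\mathbb E_{P'}[e^{-V/2-W}\mathbf 1_E]\ge\exp\big(-a-v/2-\sqrt{2av}\big).\qquad∎$$

In particular, if $Q(E)\le\delta$ and $P(E)=p$, then
$$\sum_id_i^2\,\mathbb E[N_i\mathbf 1_E]\ge\chi(p):=2p\big(\sqrt L-\sqrt{\log(1/p)}\big)_+^2\ge2Lp-4p\sqrt{L\log(1/p)}.\tag{2}$$

Let $Q_i$ be the law in which arm $i$ is raised to $\mu^\star+2\varepsilon$. Raising it any further makes $G$ an error. The event $G\cap\{N_i\le s\}$ involves at most $s$ rewards of arm $i$. Continuity in the raised mean, and then Pinsker's inequality, give
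$$Q_i(G,\ N_i\le s)\le\delta,\qquad P(N_i\le s)\le2\delta+\tfrac12\sqrt{s/w_i}.\tag{3}$$

For $t\ge1$, call arm $i$ *$t$-fast* if $P(N_i\le2tw_i)>2\delta+4/t$. Put
$$\Lambda_i=L+\ell_i,\qquad\psi(t)=(\sqrt t+\sqrt{\log t})^2+9\log t.$$

**Lemma 10.** *The weights $w_i$ of the $t$-fast arms with $\Lambda_i\ge\psi(t)$ sum to at most $CH/t^2$.*

*Proof.* Let $\gamma=\exp(-(\sqrt t+\sqrt{\log t})^2)\le1/t$. If $P'$ and $Q$ differ only by a shift $g_i$ of arm $i$, then Lemma 9 gives
$$E\subset\{N_i\le2tw_i\},\quad Q(E)\le\gamma\quad\Longrightarrow\quad P'(E)\le1/t.\tag{4}$$
If $\delta\le\gamma$, then (3) and (4) show that no arm is fast. So assume $\delta>\gamma$, and let $n=\lceil2/\gamma\rceil$. If $K>n$, put $s=\gamma^2w_n/n$ and call arm $i$ *remote* if $2tw_i\le s$, which forces $i>n$. If $K\le n$, no arm is remote and only Step 4 is needed.

*Step 1: a hybrid law.* Obtain $\tilde P$ from $P$ by giving the first $\lfloor s\rfloor$ rewards of each of the arms $1,\dots,n$ the mean $\mu^\star+2\varepsilon$. By Pinsker's inequality, the total variation distance between $P$ and $\tilde P$ is at most $\frac12\sqrt{ns/w_n}\le1/t$.

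Fix a remote fast arm $i$. Obtain $\tilde Q$ from $\tilde P$ by raising all rewards of arm $i$ to the mean $\mu^\star+2\varepsilon$. Define
$$I_i=(w_i/t^2,\,2tw_i],\qquad X_i=|\{k\le n:N_k\in I_i\}|,\qquad E=\{\tau<\infty,\ N_i\in I_i,\ X_i+1\le\gamma(n+1)\}.$$

*Step 2: $\tilde Q(E)\le\gamma$.* Condition on the labels of the arms outside $[n]\cup\{i\}$. The other $n+1$ arms are assigned uniformly to the remaining labels, and their first $\lfloor s\rfloor$ rewards are identically distributed. Reveal the arm behind such a label only when the label is chosen for the $(\lfloor s\rfloor+1)$-th time. Given the history and the revelations, the unrevealed arms remain uniformly assigned to the unrevealed labels.

Let $D$ be the number of unrevealed labels. Let $Y=1/D$ while arm $i$ is unrevealed, and $Y=0$ afterwards. A revelation with $D\ge2$ changes $1/D$ to $1/(D-1)$ with probability $(D-1)/D$, and to $0$ otherwise. Hence $Y$ is a supermartingale starting at $1/(n+1)$.

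Since $I_i\subset[0,s]$, the event $E$ requires arm $i$ to lie behind one of at most $\gamma(n+1)$ unrevealed labels, which are determined by the history. Its conditional probability at time $\tau$ is therefore at most $\gamma(n+1)Y$. Optional stopping gives $\tilde Q(E)\le\gamma$.

*Step 3: counting windows.* By (4), $\tilde P(E)\le1/t$, so $P(E)\le2/t$. Since $i$ is fast, (3) gives $P(N_i\in I_i)>3/t$. So with probability at least $1/t$ we have $X_i>\gamma(n+1)-1\ge\gamma n/2$. Hence $\mathbb EX_i\ge\gamma n/(2t)$.

On the other hand, (3) gives $P(N_k\le s)\le3\delta$ for $k\le n$. For a family of remote fast arms with disjoint windows $I_i$, it follows that $\sum\mathbb EX_i\le3\delta n$. Such a family has at most $6t\delta/\gamma$ members.

Take a maximal family. The window of any remote fast arm meets the window of a member, and their weights then differ by a factor of at most $2t^3$. So the remote fast arms are covered by at most $6t\delta/\gamma$ sets, each with weight ratio at most $4t^6$.

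*Step 4: summing weights.* The condition $\Lambda_i\ge\psi(t)$ means $\ell_i\ge x:=\log(t^9\delta/\gamma)$. Among such arms:

- The remote fast arms contribute at most $24t^7(\delta/\gamma)He^{-x}=24H/t^2$, by Lemma 3(ii).
- The arms $i\le n$ have $w_i\le He^{-x}/i$, so they contribute at most $(1+\log n)He^{-x}\le CtHe^{-x}$.
- The non-remote arms $i>n$ have weights in $(s/(2t),w_n]$. They split into at most $Ct$ sets of ratio $4$, so they contribute at most $CtHe^{-x}$.

Since $e^{-x}\le t^{-9}$, the lemma follows. ∎

*Proof of Theorem 1.* Define $t_i\ge1$ by $\psi(t_i)=\Lambda_i$. Then $\Lambda_i-C\sqrt{\Lambda_i\log\Lambda_i}\le t_i\le\Lambda_i$, and
$$\mathbb EN_i\ge2w_i\int_1^{t_i}P(N_i>2tw_i)\,dt\ge2w_i\int_1^{t_i}\Big(1-2\delta-\frac4t-\mathbf 1\{i\text{ is }t\text{-fast}\}\Big)dt.$$
By Lemma 10, every set $S'$ of arms therefore satisfies
$$\sum_{i\in S'}\mathbb EN_i\ge2\sum_{i\in S'}w_i\Big((1-2\delta)\Lambda_i-C\sqrt{\Lambda_i\log\Lambda_i}\Big)-CH.\tag{5}$$

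*The second bound.* With $S'=[K]$, (5) gives $\mathbb E\tau\ge(HL+h)/2-CH$. By (3), $P(N_i>w_i/4)\ge1/4$, so $\mathbb E\tau\ge\max\{H/16,K/4\}$. Together with $f\le4H$, these give $\mathbb E\tau\ge c(\Phi+K)$.

*The first bound.* By enlarging $C$, we may assume that $L$ is large. Let $S=\{i:g_i\le L\varepsilon\}$, $m=\lceil L\rceil$ and $\varepsilon'=\varepsilon(1+2/m)$. Let $f'$ be the value of (P1) for the arms in $S$ and precision $\varepsilon'$.

Split $[\mu^\star-\varepsilon,\mu^\star+\varepsilon]$ into $m$ equal bins with centers $x_j$. Let $E_j$ be the event that the output lies in bin $j$, and let $p_j=P(E_j)$. The event $E_j$ becomes an error if one arm is raised to $x_j+\varepsilon'$. It also becomes an error if all arms above $x_j-\varepsilon'$ are lowered to that value, and those arms lie in $S$.

By (2), whenever $\chi(p_j)>0$, the choice $U=x_j+\varepsilon'$ and $r_i=\mathbb E[N_i\mathbf 1_{E_j}]/\chi(p_j)$ is feasible for $f'$. The Cauchy–Schwarz inequality gives $\sum_jp_j\sqrt{\log(1/p_j)}\le\sqrt{\log(m+1)}$, and $\sum_jp_j\ge1-\delta$. Hence
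$$\sum_{i\in S}\mathbb EN_i\ge f'\sum_j\chi(p_j)\ge2Lf'(1-C\rho).\tag{6}$$

Take an optimal solution for $f'$. It has $U\ge\mu^\star+\varepsilon'$ by Lemma 3(i). Lower $U$ by $2(\varepsilon'-\varepsilon)$, multiply $\mathbf r$ by $1+C/L$, and set $r_i=\Delta_i^{-2}$ outside $S$. The result is feasible for $f$, so
$$f\le(1+C/L)\Big(f'+\sum_{i\notin S}w_i\Big).$$
Also $S$ splits into $C\log L$ sets of weight ratio $4$, so $\sum_{i\in S}w_i\ell_i\le CH\log L$ by Lemma 3(ii).

Now add (6) to (5) for the complement of $S$. Using $\sqrt{\Lambda_i\log\Lambda_i}\le\rho\Lambda_i$ and $H\le\Phi/L$, we obtain $\mathbb E\tau\ge(1-C\rho)\Phi$. ∎

*Proof of Theorem 2.* Choose positive $a,\kappa,b$ with $\sqrt2a>c_0$ and $a^2(1+\kappa)/2<b<1/2$. All asymptotic notation refers to $L\to\infty$, uniformly in $K\ge L^2$ and $\varepsilon\le1$. Let
$$\theta=\sqrt2a\rho\varepsilon,\quad\boldsymbol\mu=(\theta,0,\dots,0),\quad n=\frac{2L}{(2\varepsilon)^2},\quad n'=\frac{2L}{(2\varepsilon+\theta)^2},\quad m=\lceil(1+\kappa)n\rceil.$$
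Then $n/n'=1+\sqrt2a\rho+o(\rho)$, $n\theta^2=a^2\log L$, and $\Phi\ge2LH\ge cKL$.

The choice $U=\theta+2\varepsilon-\varepsilon/\sqrt L$, $r_1=L/\varepsilon^2$ and $r_i=U^{-2}$ for $i\ge2$ is feasible for (P1). Also $h\le4H$ by Lemma 3(ii). Hence $\Phi\le Kn'(1+o(\rho))$, and it suffices to prove $\mathbb E\tau\ge Kn(1-o(\rho))$.

Let $D=\{\hat\mu>\varepsilon\}$ and $p=P(D)$, and fix $i\ge2$. Apply (2) with arm $i$ raised to just above $2\varepsilon$, or to just above $2\varepsilon+\theta$. In the limit,
$$\mathbb E[N_i\mathbf 1_{D^c}]\ge n(1-p-L^{-1/2}),\qquad\mathbb E[N_i\mathbf 1_E]\ge n'(P(E)-L^{-1/2})\quad\text{for }E\subset G.$$
Taking $E=G\cap D$ gives $\mathbb EN_i\ge n-p(n-n')-o(n\rho)$. This finishes the proof if $p\le1/\log L$.

Now suppose $p>1/\log L$. Taking $E=G\cap\{N_i\le n'\}$ gives $\mathbb E\min\{N_i,n'\}\ge n'(1-\delta-L^{-1/2})$. Therefore
$$\mathbb EN_i\ge n(1-O(\rho))+\kappa n\,P(N_i\ge m).\tag{7}$$
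Let $F$ be the union of $D\cap\{N_1<m\}$ and the event that arm 1 is among the first $\lfloor KL^{-b}\rfloor$ arms to receive an $m$-th pull. On the all-zero instance, $F$ has probability at most $\delta+L^{-b}$, by correctness and symmetry.

The event $F$ is decided using at most $m$ pulls of arm 1, and $m\theta^2/2=(a^2(1+\kappa)/2+o(1))\log L$. By the choice of $b$, Lemma 9 gives $P(F)\le L^{-\Omega(1)}$. On $D\setminus F$, at least $\lfloor KL^{-b}\rfloor$ other arms receive $m$ pulls. So
$$\sum_{i\ge2}P(N_i\ge m)\ge\frac{KL^{-b}}{2\log L}.$$
Since $b<1/2$, this is of larger order than $K\rho$. Summing (7) gives $\mathbb E\tau\ge Kn$. ∎

### A.2 Analysis of the characterizing optimization

*Proof of Lemma 3.* (i) For fixed $U$, the first constraints of (P1) cost $A(U)$. The remaining deficit in the last constraint is filled most cheaply by a best arm, at cost $B(U)$. For $U\le\mu^\star+\varepsilon$, we have $B=0$ and $A$ is strictly decreasing. Moreover $A+B$ is continuous and tends to infinity at the right endpoint. Finally, $H\le A(U)$ for all admissible $U$, and $f\le A(\mu^\star+\varepsilon)\le4H$.

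(ii) Let $i$ be the largest index in $S$ with $\ell_i\ge x$. The sum has at most $i$ terms, each at most $qw_i$, and $iw_i\le He^{-x}$. Integrating over $x\ge0$ gives the second claim.

(iii) Since $\ell_i\le\log(K/i)+\log(w_1/w_i)$, we have $h\le w_1\sum_i(\log(K/i)+1)\le2Kw_1$. The other claim is Jensen's inequality with weights $w_i/H$. ∎

### A.3 Analysis of the confidence bounds

We use Ville's inequality: a nonnegative supermartingale starting at $a$ ever reaches $y$ with probability at most $a/y$.

*Proof of Lemma 4.* If a predecessor is stuck, there is nothing to prove. Otherwise the density $\pi_i$ used at level $u$ is $\mathcal G_i$-measurable. Let $W_n$ be $n\mu_i$ minus the sum of the first $n$ descent rewards of arm $i$, and write $\lambda=v^{-1/2}$. After $n$ descent pulls,
$$M_i(u)=\int e^{\lambda(nd+W_n)-n\lambda^2/2}\pi_i(v)\,dv.$$
If $d\le0$, this is a supermartingale starting at 1, which gives (i).

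For (ii), complete the square:
$$M_i(u)=e^{nd^2/2+dW_n}M'_n,\qquad M'_n=\int e^{(\lambda-d)W_n-n(\lambda-d)^2/2}\pi_i(v)\,dv.$$
Let $a=\sqrt L-\sqrt x$. The supermartingale $M'_n$ stays below $e^x$ except with probability $e^{-x}$. By the sub-Gaussian maximal inequality, $dW_n<2a\sqrt x$ for all $n\le2a^2/d^2$, except with probability $e^{-x}$. Outside these two events, $\log M_i(u)<a^2+2a\sqrt x+x=L$ for all such $n$. ∎

*Proof of Lemma 5.* For an entered arm, mix $\exp(\lambda n_i(y_i-\mu_i)-n_i\lambda^2/2)$ over $\lambda\sim N(0,1/\nu)$. This gives
$$E_{k_i}=\sqrt{\frac\nu{n_i+\nu}}\exp\Big(\frac{\tilde n_i(y_i-\mu_i)^2}2\Big).$$
Set $E_k=1$ until a $k$-th arm enters. Entry is decided before the next reward is seen, and each pull changes at most one $E_k$. So $\prod_{k\ge1}(1+k^{-2}E_k)$ is a supermartingale starting at $\sinh(\pi)/\pi<4$. The factor belonging to arm $i$ is at least $\exp\big(\frac12(\tilde n_i(y_i-\mu_i)^2-b_i)_+\big)$. Ville's inequality finishes the proof. ∎

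### A.4 Analysis of the sample complexity

Until the proof of Theorem 8, constants do not depend on $L_0$, which is chosen last. Note that $1\le\nu\varepsilon^2\le1+\varepsilon^2\le2L/L_0$.

#### A.4.1 Preliminary

**Lemma 11 (median elimination [5]).** *Given $k$ arms, $s>0$ and $\gamma\le1/2$, one can select an arm whose mean is within $s$ of the best of them with probability $1-\gamma$, using at most $Ck(1+s^{-2}\log(1/\gamma))$ pulls.*

*Proof.* In round $j\ge1$, let $s_j=\frac s8(\frac34)^{j-1}$. Pull each survivor $\lceil2s_j^{-2}\log(3\cdot2^j/\gamma)\rceil$ times and keep the better half, rounded up. Stop when one arm remains. The best surviving mean drops by more than $2s_j$ only if the best survivor is underestimated by $s_j$, or half the survivors are overestimated by $s_j$. By Markov's inequality this has probability at most $\gamma2^{-j}$. The drops sum to at most $s$. The cost bound follows from $\sum_jj(8/9)^j<\infty$. ∎

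An audit at time $t$ therefore uses at most $Ct/L$ pulls. The audit times grow geometrically, so
$$\text{the audits during the first }T\text{ descent pulls use at most }CT/\sqrt L\text{ pulls.}\tag{8}$$

#### A.4.2 Cost of the descent

Let $J=[\mu^\star+\varepsilon/2,\mu^\star+2\varepsilon]$, let $u_-$ be the lowest level in $J$, and put $T(u)=\sum_{i\ge1}N_i(u)$. On $J$ we have $A\le16H$ and $|A'|\le CH/\varepsilon$.

**Lemma 12.** *There is a random variable $V\ge0$ with $\mathbb EV\le2h+C(\Phi/\sqrt L+K)$ such that $T(u)\le2LA(u)+V$ for all levels $u\in J$.*

*Proof.* Fix an arm $i$. For a level $u\ge u_-$, let $d=u-\mu_i\ge g_i/4$ and
$$c_i(u)=|\{k\prec i:N_k(u)\ge d^{-2}\}|.$$
The dummy arm ensures $c_i(u)\ge1$. With $W_n$ as in the proof of Lemma 4, put $\alpha=g_i/(4\sqrt L)$ and $Y_i=\sup_{n\ge0}(-\alpha W_n-n\alpha^2/2)$. Ville's inequality gives $\mathbb EY_i\le1$.

*A bound for one arm.* Restrict the integral defining $M_i(u)$ to $d\le v^{-1/2}\le(1+1/L)d$. This set of $v$ has length at least $1/(Ld^2)$. Using $-W_n\le n\alpha/2+Y_i/\alpha$, we get after $n$ descent pulls
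$$\log M_i(u)\ge\frac{nd^2}2\Big(1-\frac3{\sqrt L}\Big)-\frac{8\sqrt L\,Y_i\,d}{g_i}-\log\frac{Ld^2\sum_{k\prec i}N_k(u)}{c_i(u)}.\tag{9}$$
By induction along the order, all $N_i(u_-)$ are finite almost surely. Define
$$\bar T=N_0+H+T(u_-),\qquad\phi_i(v)=v\Big(L+\log\frac{L\bar T}{iv}\Big),\qquad Z_i=\sup_{u\ge u_-}d^{-2}\Big(\log\frac i{c_i(u)}\Big)_+ .$$
The function $\phi_i$ is increasing on $(0,16w_i]$, because $iw_i\le H\le\bar T$. A descent pull at a level is made only while $\log M_i<L$ there. Applying (9) at every level from $u$ upwards gives, with $v_i=(u-\mu_i)^{-2}$,
$$N_i(u)\le1+\frac2{1-3/\sqrt L}\Big(\phi_i(v_i)+Z_i+32\sqrt L\,Y_iw_i\Big).\tag{10}$$

*The cost of learning $\pi_i$.* We show $\mathbb EZ_i\le Cw_i$. For $j\ge0$, consider the levels $u\ge u_-$ with $2^jg_i/4\le d<2^{j+1}g_i/4$. If there are any, let $u_j$ be the highest.

Let $m$ be the number of arms $k\in[i-1]$ with $k\prec i$. Let $\xi_j$ count those among them with $N_k(u_j)>L/(2(u_j-\mu_k)^2)$. Since $u_j-\mu_k\le2d$, each counted arm has $N_k(u)\ge d^{-2}$ at all the levels considered. So $c_i(u)\ge1+\xi_j$ at these levels.

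Apply Lemma 4(ii) with $x=L/4$ successively along the order. Given the order, $\xi_j$ stochastically dominates $\mathrm{Bin}(m,1/2)$, so $\mathbb E\frac{m+1}{1+\xi_j}\le2$. Moreover $m+1$ is uniform on $[i]$, so $\mathbb E\log\frac i{m+1}\le1$. Hence the nonnegative variable $\log\frac i{1+\xi_j}$ has mean at most $1+\log2$. It follows that $\mathbb EZ_i\le\sum_j16\cdot4^{-j}w_i(1+\log2)\le Cw_i$.

*Summing over arms.* For $u\in J$ we have $w_i\le v_i\le w_i(1+C\varepsilon/g_i)$. Lemma 3(ii), applied to the sets $2^j\le g_i/(2\varepsilon)<2^{j+1}$, gives $\sum_iw_i\ell_i\varepsilon/g_i\le4H$. Also $\log(L\bar T/H)\le2\log L+\bar T/(LH)$. Therefore
$$\sum_i\phi_i(v_i)\le LA(u)+h+CH\log L+16\bar T/L.$$
Put $V'=\sum_i(Z_i+\sqrt L\,Y_iw_i)$, so that $\mathbb EV'\le C\Phi/\sqrt L$. Summing (10) gives
$$T(u)\le2LA(u)+2h+K+C\big(\Phi/\sqrt L+V'+\bar T/L\big).$$
At $u=u_-$, using $N_0\le16H$, this yields $\bar T\le C(\Phi+K+V')$. Substituting this back proves the lemma. ∎

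#### A.4.3 Stopping time under $\mathcal A$

*Proof of Lemma 7.* We disable the tests and exhibit a test at which (1) holds. In both cases below, $\mathcal A$ includes the event of Lemma 5 with $x=2\log L$. This event fails with probability at most $4/L^2$. On it, for every entered arm and at all times,
$$\tilde n_i(y_i-\mu_i)^2\le b_i+4\log L,\qquad\text{and hence}\qquad\underline\mu_i\le\mu_i.\tag{11}$$

**Case 1: $\Phi+K\le\nu L^5$.** Let $\eta=\rho+\nu\varepsilon^2/L$. This is small when $L_0$ is large, and $\eta LH\le C\rho\Phi+K$. Call arm $i$ *heavy* if $Lw_i\ge16\nu$. There are at most $L^5$ heavy arms, and every arm with $\Delta_i\le2\varepsilon$ is heavy.

Let $\mathcal A$ further require $T(u_-)\le\nu L^7$ and
$$N_i(u)\ge\frac{2L(1-6\rho)}{(u-\mu_i)^2}\quad\text{for all heavy }i\text{ and all levels }u\in[u_-,\mu^\star+3\varepsilon].\tag{12}$$
By Lemma 12 with Markov's inequality, and Lemma 4(ii) with $x=9\log L$, we have $\Pr(\mathcal A^c)\le C/L^2\le1/L$. We now work on $\mathcal A$.

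By (12), the levels in that range lie below the initial level. After the sweep at any of them, (8) and $T(u_-)\le\nu L^7$ give $b_i\le C\log L$. Every heavy arm has then entered, with $\tilde n_i\ge N_i-2\nu\ge Lw_i/4$. So by (11), heavy arms satisfy
$$|y_i-\mu_i|,\quad\mu_i-\underline\mu_i,\quad\sqrt{b_i/\tilde n_i}\quad\le\ C\rho g_i.\tag{13}$$
By (11) and (13), the boost occurs at a level in $(\mu^\star+2\varepsilon,\mu^\star+3\varepsilon]$. From now on $\underline{\boldsymbol\mu}$ is the vector used in the boost, and $\hat B=\underline B(\hat U)$. Let $u_1$ be the highest level not exceeding $\hat U-C_1\eta\varepsilon$, for a constant $C_1$ chosen below. Both $\hat U$ and $u_1$ lie in $J$, by Lemma 3(i) and (13).

*The test succeeds after the sweep at $u_1$.* Put
$$a_i=(\underline\mu_i-\hat U+2\varepsilon)_+\le\varepsilon,\qquad\hat r_i=(\hat U-\underline\mu_i)^{-2}+\hat B\,\mathbf 1\{i=\hat\imath\}.$$
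Then $\sum_i\hat r_ia_i^2\ge1$ and $a_{\hat\imath}>0$.

Consider an arm with $a_i>0$. It has $\Delta_i\le2\varepsilon$ and $\hat r_i\ge1/(4\varepsilon^2)$. We use (13) and the inequality $(x^2-y^2)_+\ge(x-y)_+^2$ for $x,y\ge0$. For $C_1$ large enough, they show that the arm's term in (1) is at least $\tilde n_i(a_i+6\eta\varepsilon)^2$.

If the boost was capped at $\nu L^2$, the term of $\hat\imath$ alone is at least $\nu L^2(6\rho\varepsilon)^2\ge2L$. Otherwise, (12) and $u_1-\mu_i\le\hat U-\underline\mu_i$ give
$$\tilde n_i\ge2L\hat r_i(1-6\rho)-2\nu\ge2L\hat r_i(1-6\eta).$$
The left side of (1) is then at least $2L(1-6\eta)(1+6\eta)^2\sum_i\hat r_ia_i^2\ge2L$.

*The cost.* Let $U^\star$ minimize $A+B$. By (13), there is $U'=U^\star-C\rho\varepsilon\in J$ such that $\underline\mu_i-U'\ge\mu_i-U^\star$ whenever $\Delta_i\le2\varepsilon$. This $U'$ is admissible for $\underline{\boldsymbol\mu}$. Since $(z+2\varepsilon)_+^2/z^2$ is nondecreasing for $z<0$, we have $\underline B(U')\le B(U^\star)$. By the optimality of $\hat U$,
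$$\underline A(\hat U)+\hat B\le\underline A(U')+B(U^\star).\tag{14}$$

Next we bound the oscillation of $A-\underline A$ on $J$. A heavy arm contributes at most $C\rho w_i$, by (13). For any other arm, its term in $A$ and its term in $\underline A$ (if it has entered) each oscillate by at most $C\varepsilon w_i^{3/2}$, because $\underline\mu_i\le\mu_i$. Since $w_i<16\nu/L$, this is at most $C\rho w_i$ if $\varepsilon\le1$, and at most $C/L$ if $\varepsilon>1$. The total oscillation is thus at most $C(\rho H+K/L)$.

Combining this with (14) and $|A'|\le CH/\varepsilon$ gives
$$A(u_1)+\hat B\le f+C(\eta H+K/L).$$
By (8) and Lemma 12, on $\mathcal A$,
$$\tau\le(1+C/\sqrt L)\,T(u_1)+2L\hat B+1\le(1+C/\sqrt L)\big(2Lf+V+C\rho\Phi+CK\big).\tag{15}$$
Taking expectations finishes Case 1.

**Case 2: $\Phi+K>\nu L^5$.** Let $\sigma=20\rho\varepsilon$, and let $u_1\in J$ be the highest level not exceeding $\mu^\star+2\varepsilon-5\sigma$. Let $t$ be the first audit time exceeding $\max\{T(u_1),H\}$. With the tests disabled, the descent makes infinitely many pulls, so time $t$ is reached. At that time $U\le u_1$.

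Call arm $i$ an *impostor* if $\Delta_i>2\sigma$ and $z_i\ge\mu^\star-\sigma$. For $\Delta_i>2\sigma$, this has probability at most
$$e^{-m_0\Delta_i^2/8}\le e^{-L\Delta_i^2/(64\varepsilon^2)}\le L^{-12}e^{-\Delta_i^2/\varepsilon^2}\le CL^{-12}\varepsilon^2w_i.$$
Let $\mathcal A$ further require the following:

- $N_1(u_1)\ge m_0$. This fails with probability at most $2e^{-L/4}$, by Lemma 4(ii).
- $z_1\ge\mu^\star-\sigma$. This fails with probability at most $L^{-25}$.
- There are fewer than $\varepsilon^2H/L^4$ impostors. This fails with probability at most $CL^{-8}$.
- Median elimination does not fail in the audit at time $t$. This has failure probability at most $L^{-2}$.

Thus $\Pr(\mathcal A^c)\le1/L$. We now work on $\mathcal A$.

If arm 1 is not shortlisted at time $t$, then the shortlist has at least $t/(\nu L^3)\ge\varepsilon^2H/L^4$ arms, all with $z_i\ge z_1$. One of them is not an impostor. In either case the shortlist contains an arm with gap at most $2\sigma$, so the winner $i$ has $\Delta_i\le3\sigma$.

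After the audit, $\tilde n_i\ge t/(2L)$. Also $b_i\le C\log(t/\nu)$, because $k_i\le t/\nu$ and $n_i\le Ct$. Since $t/\nu\ge L^4$,
$$\tilde n_i\sigma^2\ge\frac t{\nu L^2}\ge\sqrt{t/\nu}\ge b_i+2L.$$
By (11), $|y_i-\mu_i|\le\sigma$. Hence $y_i-U+2\varepsilon\ge\sigma$, and the term of arm $i$ alone makes (1) hold.

It remains to bound the cost. By (8), $\tau\le(1+C/\sqrt L)t+\nu L^2$. The spacing of the audit times gives
$$t\le(1+2/\sqrt L)(T(u_1)+H)+\nu L^4.$$
In this case $\nu L^4\le(\Phi+K)/L$, and $A(u_1)\le(1+C\rho)H\le(1+C\rho)f$. Lemma 12 then bounds $\tau$ by the right side of (15). Taking expectations finishes Case 2. ∎

#### A.4.4 Proof of the upper bound theorem

*Proof of Theorem 8.* Let $\tau_j$, $\mathcal A_j$ and $\beta_j$ be the stopping time, the event and the bound of Lemma 7 for run $j$. Then $\beta_j\le(1+j)\beta_0$.

Run $j$ stops by round $q^j\tau_j$. By then all runs together have made at most $q^j\tau_j\,q/(q-1)$ pulls. Apply this to the first $j$ for which $\mathcal A_j$ holds. The runs are independent, so
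$$\mathbb E\tau\le\frac q{q-1}\sum_{j\ge0}\Big(\frac q{L_*}\Big)^j(1+j)\beta_0\le\Big(1+\frac C{\sqrt{L_*}}\Big)\beta_0 .$$
If $\varepsilon$ was not reduced, the claimed bound follows from $\log(1/\delta)\le L_*\le\log(1/\delta)+C$. If it was reduced to $\sqrt{L_*/L_0}\ge1$, then Lemma 3(i) and (iii) give $\beta_0\le CK$, and the bound holds as well.

In particular $\tau<\infty$ almost surely, so Theorem 6 shows that DescentEst is $\delta$-correct. ∎
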